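# Optimal Moments of Pure Photonic Inputs Reveal a Stellar Rank Threshold for Weak Anticoncentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the independent Gaussian surrogate for collision free boson sampling, $k$ equally squeezed modes meet the second moment criterion for weak anticoncentration at $N=2n$ photons exactly when $k=\Omega(n^2/\log n)$. We determine how far a different pure input can lower this boundary. For even $s\le N$, consider all pure states on $k$ modes that have stellar rank at most $s$ and contain $N$ photons with inverse polynomial probability. We evaluate the best moment ratio in this class up to polynomial factors. With $L=s+\sqrt2(N-s)$, the criterion can be met if and only if $L/\sqrt k\le\sqrt s+O(\sqrt{\log N})$. Within this class, displacement and unequal squeezing alone do not change the order of the boundary, and for $n\ll k\ll n^2/\log n$ the required rank is $(8+o(1))n^2/k$. When $k=O(N)$, the curve $ks=L^2$ also governs the distribution itself. A constant factor above it, some input has a moment ratio bounded away from zero. A constant factor below it, every input in the class has an output weight exponentially smaller than its mean, except with exponentially small probability. For $k\gg N$ our obstruction concerns only the moment criterion. Mixed inputs are not covered.

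---

Hardness arguments for approximate boson sampling need output probabilities that are not too often far below their mean [1,2]. The usual certificate is an inverse polynomial ratio between the squared mean of an output probability and its second moment. For $N$ single photons in $N$ input modes, this ratio is $1/(N+1)$ in the Gaussian surrogate [1]. Squeezed light needs many more input modes. Ehrenberg *et al.* found a transition in the number $k$ of equally squeezed inputs [3]. Zhao [4] and, independently, Shou *et al.* [5] located it at $k\asymp n^2/\log n$, where $N=2n$. Zhao later proved small ball bounds on the favorable side of this boundary, together with a negative result for $2\le k\le n/3$ [6].

These results fix the input state. Representation theory gives second moments for finite interferometers [7,8], and Kolarovszki *et al.* express them for general inputs through particle purities [7]. We know of no earlier bound that reaches the boundary of Ref. [4] uniformly over displaced and unequally squeezed inputs, or that quantifies the non Gaussianity needed to cross it. Here we prove such a bound and construct states that attain it. We measure non Gaussianity by the stellar rank [9], a resource already known to control the cost of classical simulation [10].

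Represent a pure state on $k$ modes by an entire function of unit norm in $L^2$ of the standard circular Gaussian measure on $\mathbb C^k$. It has stellar rank at most $s$ if

$$
\Phi(z)=P(z)\exp\left(\tfrac12z^{\mathsf T}Bz+b^{\mathsf T}z\right),\qquad \deg P\le s,\quad B=B^{\mathsf T},\quad\|B\|<1. \tag{1}
$$

This includes every pure Gaussian state after at most $s$ photon additions or subtractions. Let $\Phi_N$ be the homogeneous part of degree $N=2n\ge2$. Then $p=\|\Phi_N\|^2$ is the probability of $N$ photons. We assume $p>0$ and put $\psi=\Phi_N/\sqrt p$. For $X=(x_1,\ldots,x_N)\in\mathbb C^{k\times N}$ with independent standard circular Gaussian entries, define

$$
H=\frac{\partial_{x_1}\cdots\partial_{x_N}\psi}{\sqrt{N!}},\qquad Q=|H|^2,\qquad \mathcal R=\frac{(\mathbb EQ)^2}{\mathbb EQ^2}, \tag{2}
$$

where $\partial_x$ is the directional derivative. Then $\mathbb EQ=1$, and $Q$ is the surrogate weight of a collision free outcome. Equal squeezing makes $H$ proportional to $\operatorname{haf}(X^{\mathsf T}X)$, and $\mathcal R$ becomes the ratio $\mathcal R_{k,n}$ of Ref. [4]. As in that work, weak anticoncentration means $\mathcal R\ge N^{-O(1)}$.

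*Optimal moment theorem.* For integers $k\ge1$ and $0\le s\le N$, set $L=s+\sqrt2(N-s)$ and

$$
\begin{gathered}
\phi(t,u)=(N-s)\log\left(1+2\sqrt{t(1-t)u(2-u)}\right)+2s\log\left(\sqrt{1-t}+\sqrt{tu}\right)+k\log(1-u),\\
\mathcal I=\max\{\phi(t,u):0\le t\le\tfrac12,\ 0\le u<1\}.
\end{gathered} \tag{3}
$$

Every state of the form (1) satisfies

$$
\boxed{\mathbb EQ^2=\mathcal R^{-1}\ge p^2e^{\mathcal I}.} \tag{4}
$$

Conversely, there is an absolute constant $C$ such that, for even $s$, some state of the form (1) satisfies

$$
\boxed{p\ge N^{-C},\qquad \mathcal R^{-1}\le N^Ce^{\mathcal I}.} \tag{5}
$$

If $s$ is even and $(k-1)s>L^2$, there is also such a state with $p\ge N^{-C}$ and

$$
\mathcal R\ge\frac{s-L^2/(k-1)}{2(N+1)}. \tag{6}
$$

*Proof mechanism.* The moment $\mathbb EQ^2$ is a weighted sum of purities, so it can be bounded below by pairing the state with any test operator. We use a product of squeezed thermal operators aligned with the Gaussian factor in Eq. (1). Such an operator loses at most a fixed factor for each unit of stellar rank, whatever $P$ is. Choosing the temperature separately in each mode makes the cost of the test uniform in that mode's squeezing, and displacement only lowers the cost. This gives Eq. (4).

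The matching states keep the two resources on separate modes. One group of modes is equally squeezed, and the other carries a generic state of $s$ photons. A minimax argument selects the division of modes and returns the same exponent $\mathcal I$. End Matter contains both proofs.

*Two thresholds.* Put $\Delta=(L/\sqrt k-\sqrt s)_+^2$. For an absolute $c>0$,

$$
c\min(\Delta,N)\le\mathcal I\le9\Delta. \tag{7}
$$

Take any sequences $k=k_N$ and even $s=s_N\le N$. By Eqs. (4), (5), and (7), weakly anticoncentrated inputs of rank at most $s$ with $p\ge N^{-O(1)}$ exist if and only if

$$
\boxed{\frac{s+\sqrt2(N-s)}{\sqrt k}\le\sqrt s+O\left(\sqrt{\log N}\right).} \tag{8}
$$

Under this condition on $p$, Eq. (8) has three consequences.

- For $s=O(\log n)$, and in particular for pure Gaussian states, the boundary $k\asymp n^2/\log n$ cannot be improved.
- For $n\ll k\ll n^2/\log n$ and fixed $\varepsilon>0$, rank $(8+\varepsilon)n^2/k$ suffices and rank $(8-\varepsilon)n^2/k$ does not.
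- The case $s=N$ contains every pure state of $N$ photons and requires $k\ge N-O(\sqrt{N\log N})$. Single photons therefore use asymptotically the fewest possible input modes.

A large second moment may come from rare events, so Eq. (4) alone does not show that typical weights are small. Our second result shows that they are small when the number of input modes is at most linear. Fix $K\ge1$ and $0<\delta<1$. There is $c=c(K,\delta)>0$ such that, for all sufficiently large $N$, every state of the form (1) with $s\le N$ obeys

$$
\boxed{k\le KN,\quad ks\le(1-\delta)L^2\quad\Longrightarrow\quad\mathbb P\left(pQ\ge e^{-cN}\right)\le e^{-cN}.} \tag{9}
$$

On the other side, suppose that $k\le KN$, $s$ is even, and $ks\ge(1+\delta)L^2$. Then Eq. (6) and the Paley–Zygmund inequality give an input with $\mathbb P(Q\ge1/2)\ge c$ for large $N$. In the linear regime, therefore, no argument can improve the curve $ks=L^2$ by a constant factor for inputs with $p\ge N^{-O(1)}$. At $k=2N$, for example, the critical rank is about $0.654N$.

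Supplemental Material proves Eq. (9). It also transfers Eq. (8) to a fixed collision free outcome of a Haar interferometer with $m\ge\max(k,N)$ modes, provided $m=\Omega(N^2/\log N)$.

The parameter $n^2/k$ that controls the Gram hafnian moment thus also measures the stellar rank needed to restore the moment criterion. We do not determine the distributional threshold for $k\gg N$, and we make no claim about state preparation or sampling hardness.

## References

[1] S. Aaronson and A. Arkhipov, Theory Comput. **9**, 143 (2013).

[2] C. S. Hamilton *et al.*, Phys. Rev. Lett. **119**, 170501 (2017).

[3] A. Ehrenberg, J. T. Iosue, A. Deshpande, D. Hangleiter, and A. V. Gorshkov, *Transition of anticoncentration in Gaussian boson sampling*, arXiv:2312.08433.

[4] H. Zhao, *Exact moments of Gaussian Gram hafnians reveal an $n^2/\log n$ threshold for weak anticoncentration*, arXiv:2608.17065.

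[5] L. Shou, A. Ehrenberg, Y.-X. Wang, J. T. Iosue, and A. V. Gorshkov, *Anticoncentration and entanglement in Gaussian boson sampling*, arXiv:2609.01241.

[6] H. Zhao, *Local anticoncentration for Gaussian boson sampling via conditional Wishart geometry*, arXiv:2610.00112.

[7] Z. Kolarovszki, Á. Kaposi, Z. Zimborás, and M. Oszmaniec, *General framework for anticoncentration and linear cross-entropy benchmarking in photonic quantum advantage experiments*, arXiv:2604.15258.

[8] H. Mhiri *et al.*, *Boson sampling beyond the dilute regime: second moments and anti-concentration*, arXiv:2604.14323.

[9] U. Chabaud, D. Markham, and F. Grosshans, Phys. Rev. Lett. **124**, 063605 (2020).

[10] U. Chabaud and M. Walschaers, Phys. Rev. Lett. **130**, 090602 (2023).

[11] C. Weedbrook *et al.*, Rev. Mod. Phys. **84**, 621 (2012).

[12] M. Sion, Pacific J. Math. **8**, 171 (1958).

[13] J. Baik, G. Ben Arous, and S. Péché, Ann. Probab. **33**, 1643 (2005).

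[14] M. Mondelli and A. Montanari, Found. Comput. Math. **19**, 703 (2019).

[15] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[16] J. Faraut and A. Korányi, J. Funct. Anal. **88**, 64 (1990).

## End Matter

### Appendix A: Purities and Gaussian normal form

Write $\psi(z)=\Psi(z,\ldots,z)/\sqrt{N!}$ with $\Psi$ a unit symmetric tensor, so that $H=\Psi(x_1,\ldots,x_N)$. Let $\rho_j$ be its reduced density matrix on $j$ tensor factors, and put

$$
W_\psi(t)=\sum_{j=0}^N\binom Nj^2t^j(1-t)^{N-j}\operatorname{tr}\rho_j^2 .
$$

For one Gaussian column, $\mathbb E(xx^*)^{\otimes2}$ is the identity plus the swap. These are the two Wick contractions of Ref. [4]. Expanding over the columns gives the Gaussian counterpart of the purity formula of Ref. [7]:

$$
\mathbb EQ^2=\sum_j\binom Nj\operatorname{tr}\rho_j^2=(N+1)\int_0^1W_\psi(t)\,dt,\qquad \mathbb EQ^2\ge\max_tW_\psi(t). \tag{10}
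$$

The inequality holds because $\binom Njt^j(1-t)^{N-j}\le1$. With $t=r^2/(1+r^2)$, we also have

$$
(1+r^2)^NW_\psi(t)=\sum_{\alpha,\beta}\frac{r^{|\alpha|+|\beta|}}{\alpha!\,\beta!}\left|\langle\partial^\alpha\psi,\partial^\beta\psi\rangle\right|^2=\big\langle\psi(x)\psi(y),\ \psi(x+ry)\psi(rx+y)\big\rangle. \tag{11}
$$

For the first equality, the entries of $\binom Nj\rho_j$ in the occupation basis are $\langle\partial^\beta\psi,\partial^\alpha\psi\rangle/\sqrt{\alpha!\beta!}$. For the second, expand the part of bidegree $(N,N)$. Its $j$th term swaps $j$ tensor factors between the two copies and has coefficient $\binom Nj^2r^{2j}$.

Equation (11) shows that $W$ is multiplicative for homogeneous states on disjoint modes. Since $\psi$ is pure, $W_\psi(t)=W_\psi(1-t)$.

We next recall standard facts about Gaussian states [11]. The law of $X$ is unitarily invariant, so the Takagi factorization lets us take $B=\operatorname{diag}(\tau_a)$ with $0\le\tau_a<1$. Write $z_{a,+}=\operatorname{Re}z_a$ and $z_{a,-}=\operatorname{Im}z_a$. Define the operators

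$$
\hat q_{a,+}=\frac{z_a+\partial_a}2,\qquad \hat q_{a,-}=\frac{z_a-\partial_a}{2i},\qquad \hat n_a=z_a\partial_a=\hat q_{a,+}^2+\hat q_{a,-}^2-\tfrac12 .
$$

The Gaussian factor in Eq. (1) is proportional to $G1$, where $G=\bigotimes_aG_a$ is unitary and, for some $z^0\in\mathbb C^k$,

$$
G^*\hat q_{a,\pm}G=\theta_a^{\pm1/2}\hat q_{a,\pm}+z^0_{a,\pm},\qquad\theta_a=\frac{1+\tau_a}{1-\tau_a}. \tag{12}
$$

Since $G^*z_aG$ is affine in $z_a$ and $\partial_a$, we have $\Phi=G\chi$ for a unit polynomial $\chi$ of degree at most $s$.

The kernel of a bounded operator $M$ is $M(z,\bar w)=(Me_w)(z)$, where $e_w(z)=e^{z\cdot\bar w}$. For a density operator, $\pi^{-k}e^{-|z|^2}M(z,\bar z)$ is its Husimi density. It is the joint density of the commuting operators $\hat q_{a,\pm}\pm\hat q'_{a,\pm}$, where primes refer to ancillary modes in the vacuum.

### Appendix B: The universal lower bound

By continuity, it suffices to prove $W_\psi(t)\ge p^2e^{\phi(t,u)}$ for $0<t\le1/2$ and $0<u<1$. Put

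$$
r=\sqrt{\frac t{1-t}},\quad\eta=\sqrt u,\quad\xi=\sqrt{u(2-u)},\quad\lambda=\sqrt{1+r^2+2r\xi},\quad\mu_0=\frac{1+r\eta}\lambda .
$$

Then $\eta<\xi<1$, $\lambda<1+r$, $\mu_0<1$, and $1-\xi^2=(1-u)^2$.

For numbers $\mu_a\in[\mu_0,1)$ to be chosen, let $M=\bigotimes_aM_a$ with $M_a=G_a\mu_a^{\hat n_a}G_a^*$. Because $\deg\chi\le s$, we have $M\succeq\mu_0^s|\Phi\rangle\langle\Phi|$. Hence $\langle\psi,M\psi\rangle\ge p\mu_0^s$. Define

$$
\sigma(z,\bar w)=e^{-z\cdot\bar w/r}M\left(\sqrt{\lambda/r}\,z,\sqrt{\lambda/r}\,\bar w\right)=\sum_{\alpha,\beta}\sigma_{\alpha\beta}z^\alpha\bar w^\beta .
$$

The operator $z^\alpha\partial^\beta$ has kernel $z^\alpha\bar w^\beta e^{z\cdot\bar w}$. Comparing Taylor coefficients therefore gives the finite identity

$$
\lambda^N\langle\psi,M\psi\rangle=\sum_{\alpha,\beta}r^{(|\alpha|+|\beta|)/2}\sigma_{\alpha\beta}\langle\partial^\alpha\psi,\partial^\beta\psi\rangle .
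$$

Let $\|\sigma\|^2=\sum\alpha!\beta!|\sigma_{\alpha\beta}|^2$, the squared Gaussian norm in $2k$ complex variables. By Cauchy–Schwarz and Eq. (11),

$$
W_\psi(t)\ge\frac{p^2\lambda^{2N}\mu_0^{2s}}{(1+r^2)^N\|\sigma\|^2}=\frac{p^2e^{\phi(t,u)}}{(1-u)^k\|\sigma\|^2}. \tag{13}
$$

The function $\sigma$ factors as $\prod_a\sigma_a$. It remains to choose each $\mu_a$ so that $\|\sigma_a\|^{-4}\ge1-\xi^2$.

Fix a mode and drop its index from $\mu$, $\tau$, $\theta$, and $z$. The operator $(1-\mu)M_a$ is a displaced squeezed thermal state. By Eq. (12), its Husimi density is Gaussian with center $z^0$ and variances $\frac14\left(1+\theta^{\pm1}\frac{1+\mu}{1-\mu}\right)$. Thus

$$
M_a(z,\bar z)=\gamma\exp\Big(|z|^2-\sum_\pm(1-\nu_\pm)(z_\pm-z_\pm^0)^2\Big),\qquad\nu_\pm=\frac{\mu\pm\tau}{1\pm\mu\tau},\quad\gamma^2=\frac{1-\tau^2}{1-\mu^2\tau^2}.
$$

A kernel is determined by its diagonal. In the unitary coordinates $\zeta_+=(z+\bar w)/\sqrt2$ and $\zeta_-=(z-\bar w)/(i\sqrt2)$, we obtain

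$$
\sigma_a=\gamma\prod_\pm\exp\left(\tfrac12\omega_\pm\zeta_\pm^2+\sqrt{2\lambda/r}\,(1-\nu_\pm)z^0_\pm\zeta_\pm-(1-\nu_\pm)(z_\pm^0)^2\right),\qquad\omega_\pm=\frac{\lambda\nu_\pm-1}r .
$$

For real $l$ and $-1<\omega<1$, Gaussian integration gives $\|e^{\omega\zeta^2/2+l\zeta}\|^2=(1-\omega^2)^{-1/2}e^{l^2/(1-\omega)}$. So, provided $|\omega_\pm|<1$,

$$
\|\sigma_a\|^2=\gamma^2\prod_\pm(1-\omega_\pm^2)^{-1/2}\exp\left(-\frac{2(1-\nu_\pm)(1+r-\lambda)(z^0_\pm)^2}{r(1-\omega_\pm)}\right). \tag{14}
$$

Both exponentials are at most one, which disposes of the displacement.

To treat the squeezing, set

$$
h=\frac{\lambda\mu-1}r,\qquad y=\frac{2\tau^2(1-\mu^2)}{r(1-\tau^2)} .
$$

Using $(1+r)^2-\lambda^2=2r(1-\xi)$ and $\lambda^2-(1-r)^2=2r(1+\xi)$, we find

$$
\frac{(1-\omega_+)(1-\omega_-)}{\gamma^2}=(1-h)^2+(1-\xi)y,\qquad\frac{(1+\omega_+)(1+\omega_-)}{\gamma^2}=(1+h)^2-(1+\xi)y. \tag{15}
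$$

Let $\Theta(h,y)$ be the product of the two right sides. It is a concave quadratic in $y$, with vertex at

$$
y_*(h)=\frac{2h-\xi(1+h^2)}{1-\xi^2}.
$$

By Cauchy–Schwarz,

$$
\Theta(h,y_*(h))=\frac{1-\xi^2}4\left[\frac{(1-h)^2}{1-\xi}+\frac{(1+h)^2}{1+\xi}\right]^2\ge1-\xi^2. \tag{16}
$$

Moreover, $y_*(h)>0$ on $[\eta,1]$. At $h=\eta$ this is the inequality $(2-u)(1+u)^2<4$, and $2h/(1+h^2)$ is increasing on this interval.

As $\mu$ increases from $\mu_0$ to $1$, the number $h$ starts at $\eta$ and stays below $1$, while $y$ decreases to zero. There are two cases.

- If $y\le y_*(\eta)$ at $\mu=\mu_0$, choose $\mu=\mu_0$. Then $\Theta\ge\Theta(\eta,0)=1-\xi^2$.
- Otherwise, continuity gives $\mu\in(\mu_0,1)$ with $y=y_*(h)$, and Eq. (16) gives $\Theta\ge1-\xi^2$.

We still have to check that $|\omega_\pm|<1$ for this choice. We have $\omega_\pm<1$ because $\lambda\nu_\pm<1+r$, and $\omega_+\ge h>0$ because $\nu_+\ge\mu$. Since $\Theta>0$, Eq. (15) then forces $\omega_->-1$.

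Equation (14) now gives $\|\sigma_a\|^{-4}\ge\Theta\ge1-\xi^2$. Together with Eqs. (10) and (13), this proves Eq. (4).

### Appendix C: States that attain the bound

Let $s$ be even and $N_1=N-s$. We place an equally squeezed vacuum with parameter $\tau$ on $k_1$ modes, and a unit homogeneous polynomial $\chi$ of degree $s$ on $k_2$ other modes. Unused modes carry the vacuum. The state has rank at most $s$, and $\psi=\psi_1\chi$ with $\psi_1\propto(z^{\mathsf T}z)^{N_1/2}$.

*The squeezed factor.* We claim that

$$
W_{\psi_1}(t)\le\sum_j\binom{N_1}{2j}\big(4t(1-t)\big)^j\frac{(1/2)_j}{((k_1+1)/2)_j}\le\exp\left(\frac{2N_1^2t(1-t)}{k_1}\right), \tag{17}
$$

where $(a)_j$ is the rising factorial. The second inequality is termwise. For the first, symmetry and continuity allow us to assume $r<1$.

Consider the homogeneous polynomials of degree $N_1$ in $x^{\mathsf T}x$, $x^{\mathsf T}y$, and $y^{\mathsf T}y$. The group $GL_2$ acts by substitutions of $(x,y)$, and $U(2)$ acts unitarily. This representation is a quotient of

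$$
\operatorname{Sym}^{N_1}(\operatorname{Sym}^2\mathbb C^2)=\bigoplus_{J=0,2,\ldots,N_1}{\det}^{N_1-J}\otimes\operatorname{Sym}^{2J}\mathbb C^2 .
$$

Model each surviving summand by binary forms in $(a,b)$ with the Gaussian norm. Put

$$
e_J=\frac{(ab)^J}{J!},\qquad e_J'=\frac{(a^2+b^2)^J}{2^JJ!}.
$$

The polynomial $F=(x^{\mathsf T}x+y^{\mathsf T}y)^{N_1}$ is invariant under $SO(2)$, so $F=\sum_Jf_Je'_J$. Its part of bidegree $(N_1,N_1)$ is proportional to $\psi_1(x)\psi_1(y)$. That part equals $\sum_Jf_Jc_Je_J$, where $c_J=2^{-J}\binom J{J/2}$ decreases with $J$.

Let $g$ be the substitution $(x,y)\mapsto(x+ry,rx+y)$. The unitary substitution $(a,b)\mapsto(a+ib,ia+b)/\sqrt2$ commutes with $g$ and sends $e_J$ to $i^Je'_J$. Hence

$$
g_J:=\langle e'_J,ge'_J\rangle=\langle e_J,ge_J\rangle=(1-r^2)^{N_1}\int_0^{2\pi}\left(\frac{|1+re^{i\varphi}|^2}{1-r^2}\right)^J\frac{d\varphi}{2\pi}.
$$

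The integral is the $J$th moment of a positive variable with mean at least one, so $g_J$ is nondecreasing. Equation (11) and Chebyshev's sum inequality give

$$
(1+r^2)^{N_1}W_{\psi_1}(t)=\frac{\sum|f_J|^2c_J^2g_J}{\sum|f_J|^2c_J^2}\le\frac{\sum|f_J|^2g_J}{\sum|f_J|^2}=\frac{\langle F,gF\rangle}{\|F\|^2}.
$$

In the coordinates $(x\pm y)/\sqrt2$, the form of $F$ is unchanged and $g$ scales the coordinates by $1\pm r$. Expand $F$ binomially and use $\|(z^{\mathsf T}z)^j\|^2=4^jj!(k_1/2)_j$. The last quotient becomes

$$
\sum_j\binom{N_1}j\frac{(k_1/2)_j(k_1/2)_{N_1-j}}{(k_1)_{N_1}}(1+r)^{2j}(1-r)^{2(N_1-j)}=\mathbb E(1+r^2+2r\Xi)^{N_1},
$$

where $(1+\Xi)/2\sim\operatorname{Beta}(k_1/2,k_1/2)$. The variable $\Xi$ is symmetric and $\mathbb E\Xi^{2j}=(1/2)_j/((k_1+1)/2)_j$. This proves Eq. (17).

*The polynomial factor.* Let $d_j=(k_2)_j/j!$ be the dimension of $\operatorname{Sym}^j\mathbb C^{k_2}$, and draw $\chi$ uniformly from the unit sphere in degree $s$. The average of $|\chi\rangle\langle\chi|^{\otimes2}$ is $(I+\mathrm{Swap})/(d_s(d_s+1))$. By Schur's lemma, the reductions of the maximally mixed symmetric state are again maximally mixed on the symmetric subspace. Hence

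$$
\mathbb E_\chi\operatorname{tr}\rho_j^2=\frac{d_s}{d_s+1}\left(\frac1{d_j}+\frac1{d_{s-j}}\right).
$$

By Eq. (10), multiplicativity, and the symmetry of $W_{\psi_1}$, some $\chi$ therefore satisfies

$$
\mathbb EQ^2\le2(N+1)\int_0^1W_{\psi_1}(t)V(t)\,dt,\qquad V(t)=\sum_j\binom sj^2t^j(1-t)^{s-j}\frac{j!}{(k_2)_j}. \tag{18}
$$

Termwise, $V(t)\le(1-t+st/k_2)^s\le e^{-st+s^2t/k_2}$. Choose

$$
k_1=\left\lceil\frac{(k-1)\sqrt2N_1}L\right\rceil,\qquad k_2=\left\lceil\frac{(k-1)s}L\right\rceil,
$$

and omit the squeezed factor if $N_1=0$. Then $k_1+k_2\le k$ and $2N_1^2/k_1+s^2/k_2\le L^2/(k-1)$. Inserting Eq. (17) in Eq. (18) and integrating proves Eq. (6).

*The photon number probability.* For $a\ge1/2$, $0\le\kappa\le a+1$, and $0\le j\le N$,

$$
\frac{j!}{(a)_j}\le CN^3\sup_{0\le u<1}u^j(1-u)^\kappa. \tag{19}
$$

The case $j=0$ is trivial. For $j\ge1$, the supremum is $j^j\kappa^\kappa/(j+\kappa)^{j+\kappa}$. The claim follows from $j!\le e\sqrt j(j/e)^j$ and

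$$
(2j+1)^2(a)_j\ge(\kappa+1)_j\ge\exp\int_0^j\log(\kappa+x)\,dx .
$$

For our state, $p=(k_1/2)_j\,\tau^{2j}(1-\tau^2)^{k_1/2}/j!$ with $j=N_1/2$. By Eq. (19), a suitable $\tau$ gives $p\ge cN^{-3}$. This choice does not affect $\psi$.

*The optimal division of modes.* For $0\le t\le1/2$ and $v\ge0$, define

$$
A_1(t,v)=N_1\log\left(1+2\sqrt{t(1-t)(1-e^{-2v})}\right),\qquad A_2(t,v)=2s\log\left(\sqrt{1-t}+\sqrt{t(1-e^{-v})}\right).
$$

Both functions are nondecreasing in $v$. Both are jointly concave, since the geometric mean of two nonnegative concave functions is concave. Substituting $u=1-e^{-v}$ in Eq. (3) and using monotonicity gives

$$
\mathcal I=\sup_{t,v_1,v_2}\ \min_{\substack{\kappa_1+\kappa_2=k\\ \kappa_1,\kappa_2\ge0}}\ \sum_{i=1}^2\big[A_i(t,v_i)-\kappa_iv_i\big]. \tag{20}
$$

The expression is continuous, concave in $(t,v_1,v_2)$, and affine in $(\kappa_1,\kappa_2)$, which ranges over a compact segment. Sion's minimax theorem [12] therefore supplies one real pair $(\kappa_1,\kappa_2)$ for which the supremum equals $\mathcal I$.

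For $k\ge2$, choose integers $k_i\ge1$ with $k_1+k_2=k$ and $|k_i-\kappa_i|\le1$. Apply Eq. (19) to each term in Eq. (17), with $(1/2)_j\le j!$ and $\kappa=\kappa_1/2$. Apply it to each term of $V$ with $\kappa=\kappa_2$. Bounding a single binomial term by the full binomial sum gives

$$
W_{\psi_1}(t)\le CN^4\sup_ve^{A_1(t',v)-\kappa_1v},\qquad V(t)\le CN^4\sup_ve^{A_2(t',v)-\kappa_2v},
$$

where $t'=\min(t,1-t)$. For $t>1/2$ we used $\sqrt{1-t}+\sqrt{tu}\le\sqrt t+\sqrt{(1-t)u}$. Equation (18) now proves Eq. (5).

For $k=1$, use a squeezed vacuum. Equation (10) gives $\mathbb EQ^2=2^N$, while $e^{\phi(1/2,1-1/N)}\ge c2^N/N$. So Eq. (5) holds in this case too.

### Appendix D: Size of the exponent

Put $Y=L^2/k$. The inequalities $\log x\le x-1$ and $\sqrt{1-t}\le1-t/2-t^2/8$ give

$$
\phi(t,u)\le2L\sqrt{tu}-ku-st-\tfrac14st^2\le(Y-s)t-\tfrac14st^2 .
$$

If $Y\le s$, then $\mathcal I=0$. If $s<Y\le4s$, then $\mathcal I\le(Y-s)^2/s\le9\Delta$. If $Y>4s$, then $\mathcal I\le Y/2\le2\Delta$.

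For the lower bound, first assume $k\ge N/2$ and $Y>s$. Then $L/k\le2\sqrt2$ and $NL/k\le Y$. With $u=(L/k)^2t$, Taylor expansion gives $\phi\ge(Y-s)t-CYt^2$ for $0\le t\le1/16$. Taking $t$ to be a small constant multiple of $(Y-s)/Y$ yields

$$
\mathcal I\ge c(Y-s)^2/Y\ge c\Delta .
$$

Finally, $\mathcal I$ is nonincreasing in $k$, and $\Delta\ge(\sqrt2-1)^2N$ at $k=N/2$. Hence $\mathcal I\ge cN$ for $k<N/2$. This proves Eq. (7).

## Supplemental Material

### S1. Scope and conventions

Sections S2 to S5 prove Eq. (9), and Section S6 treats finite interferometers. We may assume $\delta\le1/2$. If $k<N/2$, add vacuum modes until $k=N/2$. This changes neither $p$ nor the law of $Q$, and the hypothesis persists because $ks\le N^2/2\le L^2/2$. Thus, in Sections S2 to S5,

$$
N/2\le k\le KN,\qquad L^2/k-s\ge\delta N/K. \tag{S1}
$$

Constants $C$ depend only on $K$ and $\delta$. An event is *negligible* if its probability is at most $e^{-cN}$ for large $N$. Here $c>0$ may also depend on fixed tolerances, but not on the state. We identify $\mathbb C^k$ with $\mathbb R^{2k}$ and write $(x,y)=\operatorname{Re}x^*y$.

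Our goal is a negligible event that carries all but an exponentially small part of $\mathbb E[pQ]$.

### S2. Reduction to one planted column

For a unit state $f$, let $\mathbb P_f$ be the law of $X$ with density $|f(x_1)|^2$ relative to the Gaussian law. Under it, $x_1$ has the Husimi distribution of $f$, and the other columns are independent standard Gaussians. If an event $E$ is invariant under $X\mapsto XU$ for all $U\in U(N)$, then

$$
\mathbb E[Q\mathbf 1_E]=\mathbb P_\psi(E). \tag{S2}
$$

To see this, consider the polynomial $u\mapsto\psi(Xu)/\sqrt{N!}$ on $\mathbb C^N$. Its inner products with the unit vectors $u_1\cdots u_N$ and $u_1^N/\sqrt{N!}$ are $H$ and $\psi(x_1)$, respectively. The homogeneous polynomials of degree $N$ form an irreducible representation of $U(N)$. By Schur orthogonality, the two squared inner products have the same average over $X\mapsto XU$, which proves Eq. (S2).

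If an event $E$ is invariant under changing the phase of $x_1$, averaging over that phase separates the homogeneous parts of $\Phi$. Hence

$$
p\,\mathbb P_\psi(E)\le\mathbb P_\Phi(E). \tag{S3}
$$

Finally, homogeneity shows that $|x_1|^2$ has the gamma law of shape $k+N$ under $\mathbb P_\psi$.

### S3. A quadratic witness from bounded stellar rank

Write $z=x_1$ and use the normal form (12). Set

$$
v=\frac Lk,\quad\alpha=1+2\sqrt2v,\quad\beta=1+2(\sqrt2-1)v,\quad\bar\theta_a=\frac{\theta_a+\theta_a^{-1}}2,\quad\beta_a=\frac{(1+\sqrt2)\beta}{1+\sqrt2\,\bar\theta_a}.
$$

Let $T$ be the real diagonal matrix with entries $T_{a,\pm}=\beta_a\theta_a^{\mp1}$. We have $1/K\le v\le2\sqrt2$, $\beta_a\le\beta$, and $0\prec T\preceq CI$, uniformly in the squeezing. Define

$$
S=(z-z^0,T(z-z^0))-\tfrac12\sum_a\beta_a(1+\bar\theta_a).
$$

We first show that, for each fixed $\varepsilon>0$,

$$
\{S>\beta s+\varepsilon N\}\quad\text{is negligible under }\mathbb P_\Phi. \tag{S4}
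$$

By Appendix A, the variables $z_{a,\pm}-z^0_{a,\pm}$ have the joint law of $\theta_a^{\pm1/2}\hat q_{a,\pm}\pm\hat q'_{a,\pm}$ in the state $\chi\otimes1$. Thus $S$ corresponds to

$$
\hat S=\sum_a\beta_a\hat n_a+\hat R .
$$

Here $\hat R$ is a sum over modes of normally ordered quadratic monomials with bounded coefficients. Each monomial contains an ancillary creation or annihilation operator.

For $1\le j\le N$, let $\Pi$ project onto states with at most $s+2j$ system photons and at most $2j$ ancillary photons. In a matrix element of $\Pi\hat R\Pi$, let one ancillary operator in each monomial act as an annihilator on one of the two vectors. Let the remaining operator act on the other vector. Cauchy–Schwarz over the modes then gives $\|\Pi\hat R\Pi\|\le C\sqrt{j(N+k)}$.

Each application of $\hat S$ adds at most two photons, so the first $j$ iterates of $\chi\otimes1$ lie in the range of $\Pi$. Therefore

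$$
\mathbb E_\Phi S^{2j}=\|\hat S^j(\chi\otimes1)\|^2\le\left(\beta s+C\sqrt{jN}\right)^{2j}.
$$

Markov's inequality, with $j$ a sufficiently small constant multiple of $N$, proves Eq. (S4).

To remove the displacement, let $e=Tz^0/|Tz^0|$, or any unit vector if $z^0=0$. Minimizing over real multiples of $z^0$ gives

$$
(z-z^0,T(z-z^0))\ge(z,Tz)-C|e^*z|^2 .
$$

Now suppose that $z$ satisfies

$$
\big||z|^2-k-N\big|\le\varepsilon N,\qquad S\le\beta s+\varepsilon N,\qquad|e^*z|^2\le\varepsilon N. \tag{S5}
$$

Index the real coordinates by $i=(a,\pm)$, and put $\zeta_i=2z_i^2-1$ and $d_i=(\alpha-T_i)/2$. Then

$$
d\cdot\zeta=\alpha(|z|^2-k)-(z,Tz)+\sum_a\beta_a\bar\theta_a\ge b_0-C\varepsilon N,\qquad b_0:=\alpha N-\beta s+\tfrac12\sum_a\beta_a(\bar\theta_a-1).
$$

Completing squares in each mode gives

$$
\tfrac12\beta_a(\bar\theta_a-1)-\tfrac12(d_{a,+}^2+d_{a,-}^2)=\tfrac14(\beta_a-1)^2-\tfrac12\left(\beta_a\bar\theta_a-\tfrac{\alpha+1}2\right)^2-v^2 .
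$$

Our choice of $\beta_a$ makes the first two terms on the right cancel. Since $\alpha N-\beta s=N-s+2vL$, it follows that

$$
\boxed{b_0-\tfrac12|d|^2=N+L^2/k-s\ge N+\delta N/K.} \tag{S6}
$$

Put $b_1=b_0-\delta N/(2K)$. Fix $\varepsilon\in(0,1)$ so small that Eq. (S5) places $\zeta$ in the closed convex set

$$
\mathcal K=\{\zeta\in[-1,\infty)^{2k}:d\cdot\zeta\ge b_1\}.
$$

This set is nonempty because $d_{a,+}\ge(\alpha-\beta)/2=v>0$. Let $\zeta^*$ be its point of least norm. Since $b_1>0$, the optimality conditions give $d\cdot\zeta^*=b_1$ and $\zeta^*_i=\max(\varrho d_i,-1)$ for some $\varrho>0$.

All products $d_i\zeta_i^*$ are nonnegative, so $\varrho kv^2\le b_1\le CN$ and hence $\varrho\le C$. By Eq. (S6),

$$
|\zeta^*|^2\ge2b_1-|d|^2\ge2\vartheta^2N,\qquad\vartheta:=\sqrt{1+\delta/(2K)}>1 .
$$

Convexity also gives $\zeta^*\cdot\zeta\ge|\zeta^*|^2$ on $\mathcal K$. The deterministic matrix $D=\sqrt{2N}\operatorname{diag}(\zeta^*)/|\zeta^*|$ therefore satisfies

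$$
-\vartheta^{-1}I\preceq D\preceq CI,\qquad\operatorname{tr}D^2=2N, \tag{S7}
$$

and every $z$ obeying Eq. (S5) satisfies

$$
|z|^2\le(K+2)N,\qquad(z,Dz)\ge\tfrac12\operatorname{tr}D+\vartheta N. \tag{S8}
$$

### S4. Spectral detection of the planted column

Let $D$ satisfy Eq. (S7), and define

$$
\widetilde D=D(I+D)^{-1},\qquad\Lambda(X)=\max_{u\in\mathbb C^N,\,|u|=1}(Xu,\widetilde DXu),\qquad\Lambda_0=N+\tfrac12\operatorname{tr}D .
$$

We prove two statements.

**(i)** For Gaussian $X$ and any fixed $\epsilon>0$, the event $\Lambda>\Lambda_0+\epsilon N$ is negligible.

**(ii)** There is $\epsilon_0=\epsilon_0(K,\delta)>0$ such that, conditionally on $x_1=z$, the event $\Lambda\le\Lambda_0+\epsilon_0N$ is negligible, uniformly over $z$ satisfying Eq. (S8).

This is an outlier transition of the type found by Baik, Ben Arous, and Péché [13]. The weighting $\widetilde D$ is modeled on the spectral method of Mondelli and Montanari [14]. Because $D$ is only real linear while $X$ is complex, we give a direct proof, using Gaussian conditioning as in Ref. [15]. Both statements rest on the identity

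$$
(g+w,\widetilde D(g+w))=(g,Dg)+|w|^2-\big(Dg-w,(I+D)^{-1}(Dg-w)\big), \tag{S9}
$$

which can be checked one real coordinate at a time.

*Adaptive exposure.* Fix an integer $\ell$ and a unit vector $u_0$. For $j=0,\ldots,\ell$, carry out the following steps, with all spans and orthogonality taken over $\mathbb C$.

1. Reveal $Xu_j$.
2. Using the information so far, choose a unit vector $y_j\perp y_0,\ldots,y_{j-1}$.
3. Reveal $X^*y_j$. Let $h_j$ be its component orthogonal to $u_0,\ldots,u_j$, and put $u_{j+1}=h_j/|h_j|$.

At each stage the unrevealed block of $X$ is a standard Gaussian matrix. So $|h_j|^2$ has the gamma law of shape $N-j-1$, and

$$
Xu_{j+1}=|h_j|y_j+(I-P_j)g_{j+1}.
$$

Here $P_j$ projects onto the span of $y_0,\ldots,y_j$, and $g_{j+1}$ is a standard Gaussian vector independent of the past. Its component $P_jg_{j+1}$ is supplied by auxiliary randomness. With $g_0=Xu_0$, any $u=\sum_{j=0}^\ell a_ju_j$ has

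$$
Xu=g+w,\qquad g=\sum_{j=0}^\ell a_jg_j,\qquad w=\sum_{j=0}^{\ell-1}a_{j+1}\big(|h_j|y_j-P_jg_{j+1}\big). \tag{S10}
$$

*Proof of (i).* Fix $0<\epsilon<1$. Outside an event of probability $C_\ell e^{-c_1N}$, where $c_1>0$ does not depend on $\ell$, we have

$$
\max_j|h_j|\le(1+\epsilon)\sqrt N,\qquad\sum_{j<\ell}|P_jg_{j+1}|^2\le\epsilon^2N,\qquad\sup_{|a|=1}(g,Dg)\le\tfrac12\operatorname{tr}D+\epsilon N .
$$

The first two are gamma tail bounds, the second with shape $\ell(\ell+1)/2$. For the third, $g$ is standard Gaussian for each fixed unit $a$. Apply Bernstein's inequality to the real quadratic form $(g,Dg)-\frac12|a|^2\operatorname{tr}D$ on a $1/4$ net of the unit sphere of $\mathbb R^{2\ell+2}$.

On this event, $|w|\le(1+2\epsilon)\sqrt N$ whenever $|a|=1$. Equation (S9) then gives

$$
(Xu,\widetilde DXu)\le\Lambda_0+9\epsilon N\quad\text{for all unit }u\in\operatorname{span}(u_0,\ldots,u_\ell). \tag{S11}
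$$

Let $\mathcal M=X^*\widetilde DX$, a symmetric operator on $\mathbb R^{2N}$ with top eigenvalue $\Lambda$. Outside a negligible event, $\|\mathcal M\|\le C_1N$. Choose $y_j$ so that $\operatorname{span}(y_0,\ldots,y_j)$ contains $\widetilde DX\mathcal M^ju_0$. By induction, this vector is known when $y_j$ is chosen, and $\mathcal M^ju_0\in\operatorname{span}(u_0,\ldots,u_j)$.

Now take $u_0$ uniform on the sphere and independent of $X$. For fixed small $\omega>0$ and large $N$, its real overlap with a given top eigenvector is at least $\omega$ with probability at least $e^{-2\omega^2N}$. Suppose this occurs, with $\|\mathcal M\|\le C_1N$ and $\Lambda>\Lambda_0+10\epsilon N$. After normalization, the vector $(\mathcal M+2C_1N)^\ell u_0$ has squared mass at most

$$
\omega^{-2}\left(1-\frac\epsilon{6C_1}\right)^{2\ell}
$$

on eigenvalues below $\Lambda-\epsilon N/2$. For large fixed $\ell$, it therefore violates Eq. (S11). Consequently

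$$
\mathbb P\big(\Lambda>\Lambda_0+10\epsilon N,\ \|\mathcal M\|\le C_1N\big)\le C_\ell e^{(2\omega^2-c_1)N}.
$$

Choose first $\omega$ with $2\omega^2<c_1$, and then $\ell$. Since $\epsilon$ was arbitrary, this proves (i).

*Proof of (ii).* Let $u_0$ be the first coordinate vector, so that $g_0=z$. If $Dz=0$, then $u_0$ already gives $\Lambda\ge0=(z,Dz)\ge\Lambda_0+(\vartheta-1)N$. Otherwise, obtain the $y_j$ by Gram–Schmidt from the vectors $Dg_j$.

For fixed $\ell$ and any fixed tolerance, Gaussian tail bounds make all of the following quantities smaller than that tolerance in absolute value, outside a negligible event:

$$
\frac{|h_j|}{\sqrt N}-1,\quad\frac{|P_jg_{j+1}|}{\sqrt N}\quad(j<\ell),\qquad\left|y_j-\frac{Dg_j}{\sqrt N}\right|\quad(j\ge1),
$$

$$
\frac{(g_j,Dg_j)-\frac12\operatorname{tr}D}N\quad(j\ge1),\qquad\frac{(g_i,Dg_j)}N\quad(0\le i<j).
$$

For the third quantity, use $\mathbb E|Dg_j|^2=N$ and the independence of $g_j$ from $y_0,\ldots,y_{j-1}$.

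In Eq. (S10), take $a_0=\sqrt N/|Dz|$ and $a_j=(\ell+1-j)/\ell$ for $1\le j\le\ell$. Up to errors that are arbitrarily small multiples of $\sqrt N|u|$, we then have

$$
w=\sqrt N\sum_{j=0}^{\ell-1}a_{j+1}y_j,\qquad Dg-w=\frac{\sqrt N}\ell\sum_{j=1}^\ell y_j .
$$

For any fixed $\epsilon'>0$, Eqs. (S7) to (S9) thus give, outside a negligible event,

$$
(Xu,\widetilde DXu)-\Lambda_0|u|^2\ge\left[(\vartheta-1)a_0^2-C/\ell-\epsilon'|u|^2\right]N .
$$

Since $|Dz|\le C\sqrt N$, the coefficient $a_0$ is bounded below by a positive constant. Choose $\ell$ so that $C/\ell\le(\vartheta-1)a_0^2/2$ for all admissible $z$. The ratio $a_0^2/|u|^2\ge a_0^2/(a_0^2+\ell)$ is then also bounded below. Dividing by $|u|^2$ and taking $\epsilon'$ small proves (ii).

### S5. Exponential failure in the linear regime

With $e$, $\varepsilon$, and $D$ from Section S3, define

$$
E=\{\Lambda>\Lambda_0+\epsilon_0N\}\cup\{|X^*e|^2>(1+\varepsilon/2)N\}.
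$$

This event is invariant under $X\mapsto XU$. By (i) and a gamma tail bound, it is negligible for Gaussian $X$.

Let $E_0$ be the first condition in Eq. (S5). Equations (S2) and (S3) give

$$
\mathbb E[pQ\mathbf 1_{E^c}]\le\mathbb P_\psi(E_0^c)+\mathbb P_\Phi(E_0\cap E^c).
$$

The first term is exponentially small because $|x_1|^2$ is a gamma variable under $\mathbb P_\psi$. For the second term, Eq. (S4) lets us assume $S\le\beta s+\varepsilon N$. Condition on $x_1=z$.

- If $|e^*z|^2>\varepsilon N$, then $E^c$ forces $\sum_{i\ge2}|e^*x_i|^2\le(1-\varepsilon/2)N$, which is negligible.
- Otherwise $z$ satisfies Eq. (S5), hence Eq. (S8), and $E^c$ is negligible by (ii).

Thus both $\mathbb P(E)$ and $\mathbb E[pQ\mathbf 1_{E^c}]$ are at most $e^{-3cN}$ for some $c>0$. By Markov's inequality,

$$
\mathbb P(pQ\ge e^{-cN})\le e^{-3cN}+e^{-2cN},
$$

which proves Eq. (9) for large $N$.

### S6. Transfer to finite dimensional Haar interferometers

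Let $m\ge\max(k,N)$. Write $\mathcal R^{(m)}$ for the ratio in Eq. (2) when $X$ is replaced by a $k\times N$ block of a Haar unitary in $U(m)$. For every pure input with $p>0$,

$$
\boxed{\tfrac13\mathcal R\le\mathcal R^{(m)}\le e^{N^2/m}\mathcal R.} \tag{S12}
$$

A comparison of this kind for hafnians was anticipated in Remark 2.1 of Ref. [5]. We derive it from the decomposition of two copies used in Ref. [7] and the following classical fact [16]. Matrix coefficients of distinct irreducible polynomial representations of $GL_m$ are orthogonal under both the standard Gaussian measure on $\mathbb C^{m\times m}$ and Haar measure on $U(m)$. For highest weight $(\lambda_1,\lambda_2,\ldots)$, the squared Gaussian norm is $\prod_i(m-i+1)_{\lambda_i}$ times the squared Haar norm.

The function $H$ is a matrix coefficient of $\operatorname{Sym}^N\mathbb C^m$. By Pieri's rule, $H^2$ involves only the highest weights $(N+J,N-J)$ with $0\le J\le N$. Therefore $\mathcal R/\mathcal R^{(m)}$ is a convex combination of the numbers

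$$
\frac{(m)_N^2}{(m)_{N+J}(m-1)_{N-J}} .
$$

These decrease with $J$. The largest is $(m+N-1)/(m-1)\le3$, and the smallest is $(m)_N^2/(m)_{2N}\ge e^{-N^2/m}$. This proves Eq. (S12).

The constructions therefore keep their moment bounds, up to a factor of three, for every $m\ge\max(k,N)$. If also $m=\Omega(N^2/\log N)$, the two ratios agree up to polynomial factors, and the criterion (8) holds for $\mathcal R^{(m)}$ as well.
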